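# Approximate M-stationarity for general regularization methods in cardinality-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kanzow, Raharja and Schwartz proved that limits of inexact stationary points of one particular regularization of a cardinality-constrained problem are approximately M-stationary (CC-AM-stationary). They left the Scholtes regularization open. We extend their theorem to a class of regularizations that contains the Scholtes method, under a condition on the constraints called gap-regularity. No weaker condition works for the whole class, except at points that are CC-AM-stationary for every objective function. Gap-regularity follows from CC-MFCQ. If the stopping test includes a one-sided complementarity check for the equality multipliers, it also holds without any constraint qualification for analytic, semialgebraic or convex constraints. In that setting, the possible limits of the Scholtes method are exactly the points satisfying a strictly stronger, complementary form of CC-AM-stationarity. The same is true for the original method when the cardinality constraint is active. For general $C^\infty$ constraints the open question has a negative answer, even if the subproblems are solved exactly.

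**Keywords** Cardinality constraints · Sequential optimality condition · Regularization method · Inexactness · O-minimal structure

## 1 Introduction

This paper concerns *cardinality-constrained (CC) problems*

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad \|x\|_0\le s, \tag{1.1}$$

with $C^1$ functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and an integer $s<n$. Here $\|x\|_0$ counts the nonzero entries of $x$.

Burdakov, Kanzow and Schwartz [5] rewrote (1.1) with an auxiliary variable $y$ and the constraints $x_iy_i=0$, which they relaxed by the Kanzow–Schwartz (KS) regularization [10]. Kanzow, Raharja and Schwartz [9] then introduced CC-AM-stationarity and showed that it holds at all local minimizers. Their main convergence result [9, Theorem 5.3] states that it also holds at all limits of inexact stationary points of the KS subproblems. They announced the same result for the Steffensen–Ulbrich (SU) regularization [16], and left the Scholtes regularization [15] as an open problem [9, Sect. 7].

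The convergence results for the Scholtes method that we know of need a constraint qualification. Examples are CC-MFCQ in [4], which treats exact KKT points, and linear independence in [12]. See [8, 11] for switching and complementarity constraints. The sign-enhanced condition of [14] was established for an augmented Lagrangian method. Algorithms that handle the cardinality constraint directly [3, 7] can reach stronger stationarity, but they are not regularization methods.

Our contributions are the following.

- Theorem 5.1 contains [9, Theorem 5.3] and extends it to all *admissible* regularizations, including that of Scholtes, at *gap-regular* points.
- Theorem 5.2 is a converse. A feasible point that is not gap-regular is, for every objective function, a limit point of some admissible regularization.
- Proposition 4.2 verifies gap-regularity under CC-MFCQ, and for analytic, semialgebraic or convex constraints. The latter cases need an extra stopping test if equality constraints are present.
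- For these three classes of constraints, Theorem 6.1 identifies the possible limits of the Scholtes method exactly. It also strengthens the conclusion of [9, Theorem 5.3] for the KS method itself when $\|\hat x\|_0=s$ at the limit $\hat x$.
- Examples 6.4 and 6.5 show that [9, Theorem 5.3] is false for the Scholtes method without additional assumptions.

Several ingredients come from earlier work. The complementary condition is the CAKKT condition of Andreani, Martínez and Svaiter [2] for a tightened program, and they also observed its sufficiency in the convex case. They derived complementarity from a Łojasiewicz-type inequality for an augmented Lagrangian method. Sign conditions on approximate multipliers appear in [1, 14]. Our curve argument in Sect. 4 follows the usual proof of the Bochnak–Łojasiewicz inequality.

Section 2 collects definitions. Sections 3 and 4 introduce the class of regularizations and gap-regularity. Section 5 contains the convergence theorem and its converse, which are applied in Sect. 6. Section 7 concludes.

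*Notation:* We write $e=(1,\dots,1)^T$ and $x\circ y$ for the componentwise product. For a feasible point $\hat x$ we set
$$I:=\{i\mid \hat x_i\ne0\},\qquad J:=\{j\mid \hat x_j=0\},\qquad I_g:=\{i\mid g_i(\hat x)=0\}.$$
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$. In proofs we often drop the index $k$.

## 2 Preliminaries

For a feasible point $\hat x$ of (1.1), let
$$\Lambda:=\{(\lambda,\mu,\gamma)\in\mathbb R^m_+\times\mathbb R^p\times\mathbb R^n\mid \lambda_i=0\ (i\notin I_g),\ \gamma_i=0\ (i\in I)\}$$
and
$$R(x,\lambda,\mu,\gamma):=\nabla g(x)\lambda+\nabla h(x)\mu+\gamma .$$

**Definition 2.1** A feasible point $\hat x$ is

(a) *CC-M-stationary* if $-\nabla f(\hat x)\in R(\hat x,\Lambda)$;

(b) *CC-AM-stationary* if there are $x^k\to\hat x$ and $(\lambda^k,\mu^k,\gamma^k)\in\Lambda$ with $\nabla f(x^k)+R(x^k,\lambda^k,\mu^k,\gamma^k)\to0$;

(c) *CC-CAM-stationary* if the sequences in (b) can be chosen such that also $\lambda^k\circ g(x^k)\to0$, $\mu^k\circ h(x^k)\to0$ and $\gamma^k\circ x^k\to0$.

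Condition (c) is the CAKKT condition for the tightened program
$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x_j=0\ (j\in J). \tag{2.1}$$
By [2], it therefore holds at every local minimizer of (1.1).

*CC-MFCQ* means that $R(\hat x,\cdot)$ has no nonzero root in $\Lambda$. *CC-AM-regularity* means that $\limsup_{x\to\hat x}R(x,\Lambda)\subseteq R(\hat x,\Lambda)$. It follows from CC-MFCQ, holds for affine $g$ and $h$, and makes (b) imply (a) [9, Theorem 4.7 and Corollary 4.10].

The continuous reformulation used in [9] is
$$\min_{x,y} f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ n-e^Ty\le s,\ \ y\le e,\ \ x\circ y=0. \tag{2.2}$$
Replacing its last constraint by
$$\varphi^k_{i\ell}(x_i,y_i)\le0\qquad(i=1,\dots,n,\ \ \ell=1,\dots,r)$$
with $C^1$ functions $\varphi^k_{i\ell}:\mathbb R^2\to\mathbb R$ gives a nonlinear program $\mathrm{NLP}_k$. We denote the multipliers of its five groups of constraints by $\lambda,\mu,\zeta,\eta,\omega$.

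Throughout, we fix a set $E\subseteq\{1,\dots,p\}$ of *tested* equality constraints.

**Definition 2.2** A point $(x,y)$ is *$\epsilon$-stationary* for $\mathrm{NLP}_k$ if it violates each constraint by at most $\epsilon$ and there are multipliers such that

(a) the gradient of the Lagrangian has norm at most $\epsilon$;

(b) each inequality multiplier is at least $-\epsilon$, and its product with the constraint value is at most $\epsilon$ in modulus;

(c) $\mu_jh_j(x)\ge-\epsilon$ for all $j\in E$.

For $E=\emptyset$, this is [9, Definition 5.2]. Test (c) is void if $p=0$, and exact KKT points always pass it.

We call a function *tame* if it is definable in a fixed polynomially bounded o-minimal expansion of the real field. The structure $\mathbb R_{\rm an}$ is an example. It contains all semialgebraic functions and the restrictions of real-analytic functions to compact boxes. Derivatives of tame functions are tame. We use two standard facts [6, 13].

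**Lemma 2.3**

(a) Every definable family of nonempty sets $S_\tau$, $0<\tau<\tau_0$, has a definable selection, and this selection is $C^1$ for small $\tau$.

(b) If $w$ is tame and $w(\tau)\to0$ as $\tau\downarrow0$, then $\tau w'(\tau)=\rho(\tau)w(\tau)$ for small $\tau$, where $\rho(\tau)$ has a finite positive limit.

In (b), either $w$ vanishes near $0$ and we take $\rho=1$, or $w(\tau)\sim c\tau^{\rho_0}$ with $c\neq0$ and $\rho_0>0$. In the second case the definable function $\tau w'/w$ has a limit in $[-\infty,\infty]$, which equals $\rho_0$ by l'Hôpital's rule.

## 3 A class of regularization methods

We denote the arguments of $\varphi^k_{i\ell}$ by $(a,b)$. An inequality involving $\varphi$ and $C$ is said to hold *near* a point if, for some $C>0$, it holds on a fixed neighborhood of that point for all $\varphi=\varphi^k_{i\ell}$ with $k$ large.

**Definition 3.1** The family $\{\varphi^k_{i\ell}\}$ is a *regularization* if

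(R1) its gradients are bounded on bounded sets, uniformly in $k$;

(R2) for each $i$ and each $(\hat a,\hat b)$ with $\hat a\hat b\ne0$, there is $c>0$ such that $\max_\ell\varphi^k_{i\ell}\ge c$ on a fixed neighborhood of $(\hat a,\hat b)$ for all large $k$.

A regularization is *straight* if $|\partial_a\varphi|\le C|\varphi|$ near each $(\hat a,0)$ with $\hat a\neq0$. It is *admissible* if

(A1) $b\,\partial_b\varphi\ge-C|\varphi|$ and $|\partial_a\varphi|\le C(|\varphi|+|b\,\partial_b\varphi|)$ near each $(\hat a,0)$ with $\hat a\ne0$;

(A2) $a\,\partial_a\varphi\ge-C|\varphi|$ and $|\partial_b\varphi|\le C(|\varphi|+|a\,\partial_a\varphi|)$ near each $(0,\hat b)$ with $\hat b\ne0$;

(A3) $a\,\partial_a\varphi\ge-C|\varphi|$ and $b\,\partial_b\varphi\ge-C|\varphi|$ near $(0,0)$.

The relaxed set surrounds the two axes by four thin arms. Straightness says that the horizontal arms have horizontal boundaries. Admissibility lets the arms bend, as long as the logarithmic derivative of their width stays bounded.

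The inequalities above are invariant under the substitutions $a\mapsto-a$ and $b\mapsto-b$. In the following examples, $t=t_i^k>0$ tends to zero and may depend on $i$. Conditions (R1) and (R2) are immediate in each case.

**Example 3.2** (KS) Use the four functions $\varphi(\pm a,\pm b)$, where
$$\varphi(a,b)=\begin{cases}(a-t)(b-t)&\text{if }a+b\ge2t,\\ -\tfrac12\big[(a-t)^2+(b-t)^2\big]&\text{otherwise.}\end{cases}$$
Near $(\hat a,0)$ with $\hat a>0$, we have $|\partial_a\varphi|=|\varphi|/(a-t)$ and $b\,\partial_b\varphi=\varphi+t(a-t)\ge-|\varphi|$. For $\hat a<0$, $|\varphi|$ is bounded away from zero. Since $\varphi$ is symmetric, this regularization is straight and satisfies (A1) and (A2).

**Example 3.3** (SU) Use $\varphi(\pm a,\pm b)$ with $\varphi(a,b)=a+b-t\vartheta((a-b)/t)$. Here $\vartheta$ is convex and $C^1$, with $\vartheta(z)=|z|$ for $|z|\ge1$. Near every nonzero point of the axes, $\varphi=2\min\{a,b\}$. Everywhere, $\varphi\le2\min\{a,b\}$ and $0\le\partial_a\varphi,\partial_b\varphi\le2$, which gives (A3). This regularization is straight and admissible.

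**Example 3.4** (Scholtes) For fixed $\kappa_i\ge0$, use the two functions
$$\varphi(a,b)=\pm ab-t(1+\kappa_ia^2). \tag{3.1}$$
The Scholtes regularization is the case $\kappa_i=0$ with a common parameter $t=t_k$. We have
$$b\,\partial_b\varphi=\varphi+t(1+\kappa_ia^2),\qquad a\,\partial_a\varphi=\varphi+t(1-\kappa_ia^2).$$
These identities give all the sign conditions. They also give $t\le|\varphi|+|b\,\partial_b\varphi|$ and, if $\kappa_ia^2\le\frac12$, $t\le2(|\varphi|+|a\,\partial_a\varphi|)$. The remaining parts of (A1) and (A2) follow from
$$|\partial_a\varphi|\le\frac{|b\,\partial_b\varphi|}{|a|}+2\kappa_i|a|t,\qquad |\partial_b\varphi|\le\frac{|\varphi|+t(1+\kappa_ia^2)}{|b|}.$$
Hence (3.1) is admissible.

The function $\varphi=-b$ satisfies the straightness inequality and (A1)–(A3). The variants with the additional constraint $y\ge0$, used in [4, 5], are therefore covered as well.

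## 4 A gap-type regularity condition

**Definition 4.1** Let $\hat x$ be feasible for (1.1). A *signed sequence* at $\hat x$ consists of $x^k\to\hat x$ and $(\lambda^k,\mu^k,\gamma^k)\in\Lambda$ with
$$\lambda^k\circ g(x^k)\to0,\qquad \liminf_k\mu^k_jh_j(x^k)\ge0\ \ (j\in E),\qquad \liminf_k\gamma_j^kx_j^k\ge0\ \ (j\in J).$$
The point $\hat x$ is *gap-regular* if no signed sequence satisfies both
$$R(x^k,\lambda^k,\mu^k,\gamma^k)\to0\qquad\text{and}\qquad(\gamma^k)^Tx^k\to1 .$$

This condition involves neither $f$ nor the regularization. It is not a constraint qualification: by the next result, it holds for all polynomial inequality constraints.

**Proposition 4.2** *Let $\hat x$ be feasible, and assume one of the following:*

(a) *CC-MFCQ holds at $\hat x$;*

(b) *$E=\{1,\dots,p\}$, all $g_i$ are convex, and $h$ is affine;*

(c) *$E=\{1,\dots,p\}$, and $g,h$ are tame near $\hat x$.*

*Then every signed sequence for which $R^k:=R(x^k,\lambda^k,\mu^k,\gamma^k)$ is bounded satisfies $\mu^k\circ h(x^k)\to0$ and $\gamma^k\circ x^k\to0$. In particular, $\hat x$ is gap-regular.*

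*Proof* (a) If the multipliers were unbounded, normalizing them would produce a nonzero root of $R(\hat x,\cdot)$ in $\Lambda$. So they are bounded, and the assertion follows from $h(x^k)\to0$ and $x^k_j\to0$ for $j\in J$.

For (b) and (c), list the functions $g_i$ $(i\in I_g)$, $h_j$ $(j=1,\dots,p)$ and $x_j$ $(j\in J)$ as $c_1,\dots,c_N$, with multipliers $\pi_1,\dots,\pi_N$. Then
$$c_l(\hat x)=0,\qquad R^k=\sum_l\pi_l^k\nabla c_l(x^k),\qquad\liminf_k\pi_l^kc_l(x^k)\ge0 .$$
We show that all products $\pi_l^kc_l(x^k)$ tend to zero.

(b) Each function $\pi_l^kc_l$ is convex. Hence
$$\sum_l\pi^k_lc_l(x^k)\le (R^k)^T(x^k-\hat x)\to0 .$$
Since every summand has a nonnegative lower limit, every summand tends to zero.

(c) Suppose that the product with index $l_0$ does not tend to zero. Then there are $\delta,L>0$ such that, for all small $\tau>0$, the set $S_\tau$ of all $(x,\pi)$ with
$$\|x-\hat x\|\le\tau,\qquad\Big\|\sum_l\pi_l\nabla c_l(x)\Big\|\le L,\qquad\pi_lc_l(x)\ge-\tau\ \ \forall l,\qquad\pi_{l_0}c_{l_0}(x)\ge\delta$$
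is nonempty. Let $(x(\tau),\pi(\tau))$ be a definable selection.

Lemma 2.3(b), applied to the components of $x(\tau)-\hat x$, gives $\tau x'(\tau)\to0$. Applied to $c_l(x(\tau))$, it gives functions $\rho_l$ with finite positive limits such that
$$\tau\nabla c_l(x(\tau))^Tx'(\tau)=\rho_l(\tau)\,c_l(x(\tau)).$$
Multiplying by $\pi_l(\tau)$ and summing yields
$$\sum_l\rho_l(\tau)\,\pi_l(\tau)\,c_l(x(\tau))\le L\,\|\tau x'(\tau)\|\to0 .$$
But the left-hand side is at least $\rho_{l_0}(\tau)\delta-\tau\sum_l\rho_l(\tau)$, which has a positive limit. This is a contradiction. □

## 5 Convergence of regularization methods

Part (a) of the following theorem, applied to Example 3.2 with $E=\emptyset$, gives [9, Theorem 5.3]. The main new statement is part (b).

**Theorem 5.1** *Consider a regularization and $\epsilon_k\downarrow0$. Let $(x^k,y^k)$ be $\epsilon_k$-stationary for $\mathrm{NLP}_k$, and suppose that $x^k\to\hat x$. Then $\hat x$ is feasible for (1.1). It is CC-AM-stationary in each of the following cases:*

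(a) *the regularization is straight;*

(b) *the regularization is admissible and $\hat x$ is gap-regular.*

*In case (b), the sequences in Definition 2.1(b) can be chosen to form a signed sequence, and (A3) is not needed if $\|\hat x\|_0=s$.*

*Proof* *Step 1: Reduction.* As in [9], the bounds $y^k\le(1+\epsilon_k)e$ and $e^Ty^k\ge n-s-\epsilon_k$ show that $\{y^k\}$ is bounded. We pass to a subsequence with $y^k\to\hat y$. By (R2), $\hat x\circ\hat y=0$, so $(\hat x,\hat y)$ is feasible for (2.2). Thus
$$n-s\le\sum_{j\in J}\hat y_j\le|J|,$$
and $\hat x$ is feasible for (1.1). If $\|\hat x\|_0=s$, these inequalities force $\hat y_j=1$ for all $j\in J$. In that case no pair $(\hat x_i,\hat y_i)$ equals $(0,0)$, and (A3) will not be used.

For $i\notin I_g$ we have $\lambda_i\to0$, and we replace $\lambda_i$ by zero. We replace the other $\lambda_i$ and all $\omega_{i\ell}$ by their positive parts. By (R1), this changes the gradient of the Lagrangian by $o(1)$. Define
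$$u_i:=\sum_\ell\omega_{i\ell}\,\partial_a\varphi_{i\ell}(x_i,y_i),\qquad v_i:=\sum_\ell\omega_{i\ell}\,\partial_b\varphi_{i\ell}(x_i,y_i).$$
Then $\lambda\circ g(x)\to0$, $\omega_{i\ell}\varphi_{i\ell}(x_i,y_i)\to0$, and
$$\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu+u\to0, \tag{5.1}$$
$$v_i+\eta_i-\zeta\to0,\qquad\eta_i(1-y_i)\to0,\qquad\zeta\,\big(e^Ty-(n-s)\big)\to0. \tag{5.2}$$
Put $\gamma_j:=u_j$ for $j\in J$ and $\gamma_i:=0$ for $i\in I$, so that $(\lambda,\mu,\gamma)\in\Lambda$. By (5.1), it suffices to prove that $u_i\to0$ for all $i\in I$.

In case (a), this follows from $|u_i|\le C\sum_\ell\omega_{i\ell}|\varphi_{i\ell}(x_i,y_i)|\to0$. From now on we consider case (b).

*Step 2: Consequences of admissibility.* Note that $z\ge-C|\varphi|$ implies $|z|\le z+2C|\varphi|$. We multiply (A1)–(A3) by $\omega_{i\ell}\ge0$ and sum over $\ell$. This gives
$$v_iy_i\ge-o(1)\quad\text{if }\hat y_i=0,\qquad\qquad u_jx_j\ge-o(1)\quad\text{if }j\in J, \tag{5.3}$$
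$$|u_i|\le Cv_iy_i+o(1)\quad\text{if }i\in I,\qquad\qquad|v_j|\le Cu_jx_j+o(1)\quad\text{if }\hat y_j\ne0. \tag{5.4}$$
In particular, $(x,\lambda,\mu,\gamma)$ is a signed sequence. Let
$$M:=1+\sum_{j\in J}|u_jx_j| .$$
By (5.4), $v_j=O(M)$ whenever $\hat y_j\neq0$. By (5.2), $\eta_i\to0$ and $v_i=\zeta+o(1)$ whenever $\hat y_i<1$.

*Step 3: $u_i=o(M)$ for $i\in I$.* We first claim that
$$\zeta\sum_{i:\,\hat y_i=0}y_i=o(M). \tag{5.5}$$
There are three cases.

- Some $\hat y_j$ lies outside $\{0,1\}$. Then $\zeta=v_j+o(1)=O(M)$, and (5.5) follows because the sum tends to zero.
- $e^T\hat y>n-s$. Then $\zeta\to0$ by (5.2), and (5.5) follows.
- $\hat y\in\{0,1\}^n$ and $e^T\hat y=n-s$. Then (5.2) gives
$$\begin{aligned}\zeta\sum_{i:\,\hat y_i=0}y_i&=\zeta\big(e^Ty-(n-s)\big)+\sum_{j:\,\hat y_j=1}\zeta(1-y_j)\\&=o(1)+\sum_{j:\,\hat y_j=1}\big(v_j+\eta_j+o(1)\big)(1-y_j)=o(M).\end{aligned}$$

This proves (5.5). By (5.3), each of its summands satisfies $\zeta y_i=v_iy_i+o(1)\ge-o(1)$. Hence each summand is $o(M)$. Since $\hat y_i=0$ for $i\in I$, (5.4) yields $u_i=o(M)$ for these indices.

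*Step 4: $M$ is bounded.* Suppose that $M\to\infty$ along a subsequence. Dividing $(\lambda,\mu,\gamma)$ by $M$ gives another signed sequence. By (5.1) and Step 3,
$$R(x,\lambda,\mu,\gamma)/M\to0 .$$
By (5.3), $\gamma^Tx=M-1+o(1)$, so $\gamma^Tx/M\to1$. This contradicts gap-regularity.

Thus $M$ is bounded, and Step 3 gives $u_i\to0$ for all $i\in I$. □

If gap-regularity fails, convergence to $\hat x$ carries no information about the objective function.

**Theorem 5.2** *Let $\hat x$ be feasible and not gap-regular, and let $f\in C^1$ be arbitrary. Then there are a regularization of the form (3.1), tolerances $\epsilon_k\downarrow0$, and $\epsilon_k$-stationary points $(x^k,y^k)$ of $\mathrm{NLP}_k$ with $x^k\to\hat x$. If $\hat x\circ\nabla f(\hat x)\le0$, one can take all $\kappa_i=0$.*

*Proof* *Step 1: Rescaling.* Take a signed sequence with $R^k:=R(x^k,\lambda^k,\mu^k,\gamma^k)\to0$ and $(\gamma^k)^Tx^k\to1$. Let $\delta_k\to0$ be the largest of the following numbers: $1/k$, $\|R^k\|$, $\|\lambda^k\circ g(x^k)\|$, and the negative parts of $\mu_j^kh_j(x^k)$ $(j\in E)$ and of $\gamma_j^kx_j^k$ $(j\in J)$.

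Multiplying all multipliers by $\delta_k^{-1/2}$ gives a signed sequence with $R^k\to0$ and $(\gamma^k)^Tx^k\to\infty$. With the multipliers fixed, all these quantities are continuous in $x^k$. After a small perturbation, we may thus assume that $x^k$ has no zero component.

For $j\in J$, put
$$\beta_j:=\gamma_j-\partial_jf(\hat x),\qquad w_j:=\beta_jx_j .$$
Then $w_j\ge-o(1)$. Along a subsequence, the largest $w_j$ is attained at a fixed index $j^*$, and $w_{j^*}\to\infty$. Since $|J|\ge n-s$, we can split $J$ into disjoint sets $J_1,J_2$ with $|J_1|=n-s-1$ and $j^*\in J_2$.

*Step 2: Construction.* Set $\kappa_j:=0$ for $j\in J$. For $i\in I$, let $d_i:=\hat x_i\,\partial_if(\hat x)$ and
$$(\kappa_i,\theta_i):=\begin{cases}(0,\ -d_i+1/k)&\text{if }d_i\le0,\\(3/\hat x_i^2,\ \ 2d_i)&\text{if }d_i>0.\end{cases}$$
Define
$$\zeta:=\sum_{j\in J_2}w_j+\sum_{i\in I}\theta_i .$$
Then $\zeta\ge w_{j^*}-o(1)\to\infty$. We choose $y$, $\eta$ and an auxiliary vector $c$ as follows.

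| index | $y_i$ | $\eta_i$ | $c_i$ | resulting $c_ix_iy_i$ |
|---|---|---|---|---|
| $i\in I$ | $\theta_i/\zeta$ | $0$ | $\zeta/x_i$ | $\theta_i$ |
| $i\in J_2$ | $w_i/\zeta$ | $0$ | $\zeta/x_i$ | $w_i$ |
| $i\in J_1$ | $1$ | $\zeta-w_i$ | $\beta_i$ | $w_i$ |

Finally, let
$$t_i:=\frac{|x_iy_i|}{1+\kappa_ix_i^2}\quad\text{if }c_ix_iy_i>0,\qquad\qquad t_i:=\frac1{k(1+|c_i|)}\quad\text{otherwise.}$$
Of the two functions (3.1) with index $i$, the one whose sign is that of $c_i$ receives the multiplier $|c_i|$. The other receives the multiplier zero.

*Step 3: Verification.* The sequence of vectors $y$ is bounded, and
$$e^Ty=n-s,\qquad y\le e+o(1),\qquad\eta\ge-o(1),\qquad\eta\circ(e-y)=0,\qquad x\circ y\to0 .$$
Hence $0<t_i\to0$, and all constraint violations tend to zero.

The complementarity product for (3.1) is $c_ix_iy_i-|c_i|t_i(1+\kappa_ix_i^2)$. It vanishes if $c_ix_iy_i>0$. Otherwise $i\in J$ and $w_i\le0$, and the product equals $w_i-|c_i|t_i\to0$. The conditions on $\lambda$ and $\mu$ in Definition 2.2(b),(c) hold up to $o(1)$ because the sequence is signed.

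With $u,v$ as in the preceding proof, $v_i=c_ix_i$. So $v+\eta-\zeta e=0$, that is, the $y$-gradient of the Lagrangian vanishes. Moreover, $u_i=c_iy_i-2\kappa_i|c_i|t_ix_i$. This gives $u_j=\beta_j$ for $j\in J$ and
$$u_i=\frac{\theta_i}{x_i}\cdot\frac{1-\kappa_ix_i^2}{1+\kappa_ix_i^2}\to-\partial_if(\hat x)\qquad(i\in I).$$
The $x$-gradient of the Lagrangian is therefore $\nabla f(x^k)-\nabla f(\hat x)+R^k+o(1)\to0$.

All residuals in Definition 2.2 tend to zero, and we let $\epsilon_k\downarrow0$ dominate them. □

Since the regularizations (3.1) are admissible, the two theorems combine into an exact characterization.

**Corollary 5.3** *For a feasible point $\hat x$, the following are equivalent:*

(a) *For every $f\in C^1$ and every admissible regularization, if $\hat x$ is a limit of $\epsilon_k$-stationary points with $\epsilon_k\downarrow0$, then $\hat x$ is CC-AM-stationary.*

(b) *$\hat x$ is gap-regular, or $\hat x$ is CC-AM-stationary for every $f\in C^1$.*

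## 6 Application to the Scholtes and Kanzow–Schwartz methods

In this section, both methods use a common parameter $t_k\downarrow0$ for all indices. We call $\hat x$ a *possible limit* of a method if $x^k\to\hat x$ for some $\epsilon_k$-stationary points $(x^k,y^k)$ of its subproblems, with suitable parameters and $\epsilon_k\downarrow0$.

**Theorem 6.1** *Let $E=\{1,\dots,p\}$ and let $\hat x$ be feasible. Assume that $g,h$ are tame near $\hat x$, or that all $g_i$ are convex and $h$ is affine. Then the following are equivalent:*

(a) *$\hat x$ is CC-CAM-stationary;*

(b) *$\hat x$ is a possible limit of the Scholtes method;*

(c) *$\hat x$ is a possible limit of some admissible regularization.*

*If $\|\hat x\|_0=s$, they are also equivalent to*

(d) *$\hat x$ is a possible limit of the KS method.*

*Proof* Example 3.4 shows that (b) implies (c).

Assume (c), or assume (d) and $\|\hat x\|_0=s$. By Proposition 4.2, $\hat x$ is gap-regular. Theorem 5.1(b) provides a signed sequence with $\nabla f(x^k)+R^k\to0$. Since $R^k$ is bounded, Proposition 4.2 gives the complementarity required in (a).

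Now assume (a), with sequences as in Definition 2.1(c). Put $y_j=1$ for $j\in J$, $y_i=0$ for $i\in I$, $\zeta=0$ and $\eta=0$. Choose $t_k\downarrow0$ with $t_k\|\gamma^k\|\to0$. For both methods, all constraint violations then tend to zero.

Let $\sigma_j\in\{\pm1\}$ satisfy $\sigma_j|\gamma_j|=\gamma_j$. For $j\in J$, assign

- in the Scholtes method, the multiplier $|\gamma_j|$ to $\sigma_jab-t$;
- in the KS method, the multiplier $|\gamma_j|/(1-t)$ to $\varphi(\sigma_ja,b)$, which equals $(\sigma_ja-t)(b-t)$ near $(0,1)$.

All other multipliers $\omega_{i\ell}$ are zero. In both cases $u=\gamma$. The quantities $v_j$ and the complementarity products are $O(|\gamma_jx_j|+t|\gamma_j|)$, so they tend to zero. This proves (b) and (d). □

In particular, under these assumptions every local minimizer of (1.1) is a possible limit of the Scholtes method.

**Corollary 6.2** *Let $\hat x$ be a possible limit of the Scholtes method.*

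(a) *If CC-MFCQ holds at $\hat x$, then $\hat x$ is CC-M-stationary, for any choice of $E$.*

(b) *Under the assumptions of Theorem 6.1, CC-AM-regularity at $\hat x$ implies that $\hat x$ is CC-M-stationary.*

(c) *If $E=\{1,\dots,p\}$, $f$ and all $g_i$ are convex, and $h$ is affine, then $\hat x$ solves (2.1). If also $\|\hat x\|_0=s$, then $\hat x$ is a local minimizer of (1.1).*

*Statement (c) also holds for possible limits of the KS method with $\|\hat x\|_0=s$.*

*Proof* Parts (a) and (b) follow from Proposition 4.2, Theorem 5.1 and the facts recalled in Sect. 2.

For (c) we argue as in [2]. By Theorem 6.1, $\hat x$ is CC-CAM-stationary. The convex functions
$$L_k(z):=f(z)+(\lambda^k)^Tg(z)+(\mu^k)^Th(z)+(\gamma^k)^Tz$$
satisfy $L_k(x^k)\to f(\hat x)$ and $\nabla L_k(x^k)\to0$. For $z$ feasible for (2.1), we obtain
$$f(z)\ge L_k(z)\ge L_k(x^k)+\nabla L_k(x^k)^T(z-x^k)\to f(\hat x).$$
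If $\|\hat x\|_0=s$, the feasible sets of (1.1) and (2.1) coincide near $\hat x$. □

The next example shows that these conclusions are strictly stronger than that of [9, Theorem 5.3], for the same method and the same stopping test.

**Example 6.3** Consider
$$\min_{x\in\mathbb R^2}x_1\quad\text{s.t.}\quad g(x):=(\|x\|_2-x_1)^2\le0,\quad\|x\|_0\le1 .$$
The function $g$ is convex and $C^1$. At $x^k=(1,1/k)$ we have $\partial_1g(x^k)<0$. The multipliers
$$\lambda^k=-1/\partial_1g(x^k),\qquad\gamma^k=\big(0,\,-\lambda^k\partial_2g(x^k)\big)$$
show that $\hat x=(1,0)$ is CC-AM-stationary. However, $\hat x$ is not a local minimizer. By Corollary 6.2(c), neither the KS method nor the Scholtes method can converge to it.

The last two examples answer the question in [9, Sect. 7] negatively. The first shows that tameness in Theorem 6.1 cannot be relaxed to $C^\infty$ smoothness.

**Example 6.4** Let $\chi(z):=e^{-1/z^2}\sin(\pi/z^2)$ for $z\neq0$ and $\chi(0):=0$. Then $\chi\in C^\infty$. Consider
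$$\min_{x\in\mathbb R^2}-x_1\quad\text{s.t.}\quad\chi(x_2)\le0,\quad\|x\|_0\le1 .$$
At $\hat x=(1,0)$, we have $R(x,\Lambda)=\{0\}\times\mathbb R$ for all $x$. Hence $\hat x$ is CC-AM-regular but not CC-AM-stationary.

For small $t>0$, let $N$ be the smallest even integer with $N\ge(1/t-1)^2$. Put
$$x^t_1:=\frac1{1/t-\sqrt N},\qquad x^t_2:=\frac1{\sqrt N},\qquad y^t_i:=\frac t{x^t_i}\quad(i=1,2).$$
Since $\sqrt N-(1/t-1)\to0$, we have $x^t\to\hat x$ as $t\downarrow0$. Moreover,
$$y^t>0,\qquad y^t_1+y^t_2=1,\qquad\chi(x^t_2)=0,\qquad\chi'(x^t_2)<0 .$$
So $(x^t,y^t)$ is a KKT point of the Scholtes subproblem, with the positive multipliers
$$\omega_1=1/y_1^t,\qquad\zeta=\omega_1x_1^t,\qquad\omega_2=\zeta/x_2^t,\qquad\lambda=-\omega_2y_2^t/\chi'(x_2^t),$$
where $\omega_i$ belongs to $x_iy_i\le t$.

It is even a strict local minimizer. A nearby feasible point satisfies, in turn, $x_2\ge x_2^t$, $y_2\le y_2^t$, $y_1\ge y_1^t$ and $x_1\le x_1^t$. Equality in the last inequality forces equality in all four.

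Thus, for *every* sequence $t_k\downarrow0$, exact local solutions of the subproblems can converge to a point that is not CC-AM-stationary.

The second example shows that no choice of tolerances can replace test (c) of Definition 2.2, even for quadratic constraints.

**Example 6.5** Let $E=\emptyset$ and consider
$$\min_{x\in\mathbb R^3}-x_1\quad\text{s.t.}\quad x_3=0,\quad x_2x_3=0,\quad\|x\|_0\le1 .$$
Given any $t\in(0,\frac12]$ and $\epsilon>0$, put
$$x=\Big(1,\ \frac t{1-t},\ \min\{\epsilon,t\}\Big),\qquad y=(t,\ 1-t,\ 1).$$
Take the multipliers
$$\omega_1=\zeta=\eta_3=1/t,\qquad\omega_2=\zeta/x_2,\qquad\mu_2=-\omega_2y_2/x_3,\qquad\mu_1=-\mu_2x_2,$$
and set all others to zero. The gradient of the Lagrangian and all complementarity products of the inequality constraints vanish. So $(x,y)$ is $\epsilon$-stationary for the Scholtes subproblem.

As $t\downarrow0$, we have $x\to(1,0,0)$. This point is not CC-AM-stationary, because $\partial_1f=-1$ and $h$ does not depend on $x_1$. Test (c) would reject these iterates, since $\mu_2h_2(x)=-(1-t)/t\to-\infty$.

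## 7 Final remarks

The convergence theorem of [9] needs no assumption on the constraints because the KS regularization is straight. For the class of admissible regularizations, it holds at gap-regular points and, apart from the vacuous case in Corollary 5.3, only there. With the one-sided test for equality multipliers, gap-regularity is automatic for tame or convex constraints. For such constraints, the possible limits of the Scholtes method are exactly the CC-CAM-stationary points.

Two restrictions remain. The construction in Theorem 5.2 uses one relaxation parameter per index. For the Scholtes method with a common parameter, we have shown that gap-regularity is sufficient and cannot be omitted, but not that it is necessary. For the KS method, the complementary conclusion of Theorem 6.1 is proved only when the cardinality constraint is active.
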